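# Sharp Energy Exponents for Incentives Based on the Average Action in Quadratic Gaussian Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how steep an incentive strategy must be when a leader observes the signals of $N$ followers but only the average of their actions. Sanjari, Bose and Başar showed, for one quadratic Gaussian game, that the energy (mean squared slope) of differentiable incentive strategies diverges. Its order in that game is $N^2$. We keep their scalar signals and their leader's cost, and let the followers' cost be a generic nonnegative quadratic. We ask for the least energy that sustains the leader's optimum as an exact symmetric Nash response.

For smooth (mean-square differentiable) strategies, we determine the growth exponent explicitly. It takes every value in $[2,3]$. On an exceptional resonant set, either the exponent is $4$ or no strategy of finite energy exists. An arbitrarily small constant offset in the original game raises the energy from order $N^2$ to order $N^4$. The $N^4$ lower bound, and an $N^3$ lower bound on an open set of games, hold for all measurable strategies when slope is measured by difference quotients. On another open set, a kink in the strategy saves a polynomial factor. Finally, a leader who accepts a loss $\epsilon$ needs energy only $O(N^2/\epsilon)$, and we show that this is sharp in the worst case for small $\epsilon\ge N^{-2}$.

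## 1. Introduction.

In an incentive design problem, a leader commits to a rule that turns what she learns about her followers' actions into an action of her own. She wants a rule under which self-interested followers reproduce the outcome she would have chosen for the whole team. Rules that react gently to small deviations are preferable to threats. It is therefore natural to ask how gentle a successful rule can be.

Sanjari, Bose and Başar [1] raised this question for large populations. They call the mean squared derivative of the leader's action with respect to the followers' average action the *energy* of her strategy. Their Proposition 1 shows, in a particular quadratic Gaussian (QG) game, that differentiable incentive strategies cannot have bounded energy as $N\to\infty$. They expect the obstruction to persist without differentiability.

In their game the obstruction is one of scale. A follower has weight $1/N$ in the average, so the leader needs a gain of order $N$, and a constant gain of that order works. One might conclude that the energy is always of order $N^2$, and that dividing the gain by $N$ removes the difficulty. We show that this is false for open sets of QG games. A single gain must serve followers who hold different private signals. Finding it is an ill-posed inverse problem, and the degree of ill-posedness sets the exponent.

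The construction of incentive strategies from a team-optimal solution is classical; see [2], and [3] for the stochastic case. Existence of affine strategies under partial observation of actions is studied in [4, 5, 6]. Cansever and Başar [7] select among optimal strategies by a secondary criterion, namely sensitivity to parameters. These works concern a fixed number of followers. The recent mean-field model of Xiang and Shi [8] gives the leader a separate input for each follower. To our knowledge, [1, Proposition 1] is the strongest earlier lower bound for the present problem, and its argument yields the order $N^2$.

Several related ideas come from economics and statistics. Collective penalties based on aggregate output go back to Holmström [9]. The influence bounds of [10, 11] rely on randomness that hides an individual's action, whereas our leader detects every unilateral deviation. Matching a function of an agent's signal by a conditional expectation is central to surplus extraction [12, 13]. Our proofs use Hilbert space duality in the spirit of [3], Hoeffding's projection [14], and the ill-posedness of Gaussian deconvolution, familiar from [15].

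### 1.1. Contributions.

All results use the signals and the leader's cost of [1, Section 4]. The followers use a common strategy that is an exact Nash response. In items 1, 2 and 4, their cost is a generic nonnegative quadratic (Assumption 1).

1. Theorem 1 determines the growth exponent of the least energy of smooth strategies. Off a resonant set, it depends on a single coefficient and ranges over all of $[2,3]$. On that set, the energy is of order $N^4$ or is infinite.

2. Theorem 2 removes differentiability. With slope measured by difference quotients, it confirms the expectation of [1], and it raises the lower bound to $N^3$ on an open set of games and to $N^4$ at resonance. It also gives a polynomial separation between kinked and smooth strategies. On one parameter interval, our upper and lower exponents differ, by less than $0.02$.

3. Proposition 1 gives nonquadratic games in which the leader influences every follower uniformly, yet smooth strategies need energy $N^{3-o(1)}$ along a subsequence.

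4. Theorem 3 finds the worst-case trade-off between energy and the leader's loss. It also shows that exponents above $2$ survive, on an open set of games, when the leader only seeks a constant multiple of her optimal cost.

## 2. A Gaussian Stackelberg Game with Partial Control-Sharing.

Let $N\ge2$, and let $\omega,w^0,\dots,w^N$ be independent standard normal variables. Put $y^i=\omega+w^i$, $Y=(y^0,\dots,y^N)$ and $\bar y=\frac1N\sum_{i=1}^Ny^i$. Follower $i\in\{1,\dots,N\}$ observes $y^i$ and chooses $u^i\in\mathbb R$. The leader observes $Y$ and $z=\frac1N\sum_{i=1}^Nu^i$, and plays $u^0=g(Y,z)$ for an announced Borel function $g$. Her cost is
$$c^0=r^0(u^0)^2+q^0(u^0+\omega+z)^2,\qquad r^0,q^0>0 .$$
Follower $i$ has cost $c(\omega,u^0,u^i,z)$, where $c$ is nonnegative and convex with a Lipschitz gradient. We write $c_0,c_u,c_z$ for its partial derivatives in $u^0,u^i,z$.

Throughout, $\|\cdot\|$ is the $L^2$ norm. The constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the costs but not on $N$ or $\epsilon$. Estimates are asserted for all sufficiently large $N$.

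Set
$$s=\frac N{N+1},\qquad \eta=\frac{q^0}{r^0+q^0},\qquad \sigma^2=\frac1{(N+1)(N+2)} .$$
Gaussian conditioning gives $\mathbb E[\omega|y^{1:N}]=s\bar y$ and $\hat\omega:=\mathbb E[\omega|Y]=s\bar y+\sigma\zeta$. Here $\zeta$ is a standard normal function of $Y$, independent of $y^{1:N}$. Completing the square yields $\mathbb E[c^0]=\frac{q^0}{N+2}+r^0\eta\sigma^2+L$, where
$$L=(r^0+q^0)\|u^0+\eta(\hat\omega+z)\|^2+r^0\eta\,\|z+s\bar y\|^2. \tag{1}$$
Thus the leader's optimal cost is of order $1/N$, and $L$ is her loss relative to it. When the followers use a common strategy, $L=0$ holds exactly when
$$u^i=-sy^i,\qquad u^0=-\eta\sigma\zeta\qquad\text{a.s.} \tag{2}$$
(The coefficients displayed for this solution in [1] differ from (2). We rely only on (1).)

**Definition 1 ($\epsilon$-Incentive Equilibrium).** A pair $(g,\gamma)$ with $\gamma(y^1)\in L^2$ is an $\epsilon$-incentive equilibrium if $(\gamma,\dots,\gamma)$ is a Nash equilibrium among the followers given $g$, and $L\le\epsilon$.

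In the terminology of [1], this is an $(\epsilon,0)$-Stackelberg-incentive equilibrium with symmetric followers. The leader's strategy need not be symmetric.

**Definition 2 (Energy).** Let $z_\gamma=\frac1N\sum_i\gamma(y^i)$ and $D_h=[g(Y,z_\gamma+h)-g(Y,z_\gamma)]/h$. The energy of $(g,\gamma)$ is
$$\mathsf E=\limsup_{h\to0}\|D_h\|^2 .$$
The pair is *smooth* if $D_h$ converges in $L^2$ as $h\to0$.

Suppose $g$ is differentiable at $z_\gamma$ and its difference quotients have a square-integrable bound for small $h$. Then the pair is smooth and $\mathsf E=\mathbb E|\partial_zg|^2$, which is the energy of [1]. A threat that jumps at $z_\gamma$ has infinite energy, while a kink may have finite energy.

Let $\mathcal E_N(\epsilon)$ be the infimum of the energy over all $\epsilon$-incentive equilibria, and let $\mathcal E_N^{\rm sm}(\epsilon)$ be the infimum over smooth ones, with $\inf\emptyset=\infty$. We omit the argument when $\epsilon=0$.

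## 3. The Least Energy of Smooth Incentive Strategies.

Let $c$ be a nonnegative quadratic polynomial with $\alpha:=\partial^2c/\partial u^0\partial u^i\ne0$. Write
$$c_0=\alpha\,(u^i+m_0u^0+m_zz+m_\omega\omega-\mu),\qquad b=m_z-m_\omega,\qquad d=\eta m_0-m_\omega .$$
Consider a follower with signal $y$ under (2), as $N\to\infty$. His conditional expectations of $c_0$ and $c_u$ tend to $-\alpha\kappa(y)$ and $\alpha f(y)$, where
$$\kappa(y)=(1+b/2)y+\mu,\qquad f(y)=\alpha^{-1}c_u(y/2,\,0,\,-y,\,-y/2).$$

**Assumption 1.**

(i) $c$ is a nonnegative quadratic polynomial and $\alpha\ne0$.

(ii) $b\ne-2$, and $\Delta:=f(y_*)\ne0$, where $y_*=-2\mu/(2+b)$ is the zero of $\kappa$.

These conditions hold on an open dense set of nonnegative quadratic costs. The condition $\Delta\neq0$ says that $f$ is not a multiple of $\kappa$, so that no constant gain suits all signals.

Call the game *resonant* if $b=0$ or $(b,\mu)=(-1,0)$. For $b\neq-1,-2$, define
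$$\theta(b)=\log_2\left|\frac{2+b}{1+b}\right| .$$
Our main result is proved in Appendix B.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $b<-3/2$, then $\mathcal E_N^{\rm sm}\asymp N^2$.*

*(ii) If $-3/2\le b\le-4/3$ or $b>0$, then $\mathcal E_N^{\rm sm}=N^{2+\theta(b)}e^{O(\sqrt{\log N})}$.*

*(iii) If $-4/3<b<0$ and the game is not resonant, then $\mathcal E_N^{\rm sm}\asymp N^3$.*

*(iv) If the game is resonant, then $\mathcal E_N^{\rm sm}\asymp N^4$ when $d\ne0$, and $\mathcal E_N^{\rm sm}=\infty$ for all large $N$ when $d=0$.*

The estimate in (ii) is two-sided. As $b$ goes from $-3/2$ to $-4/3$, the exponent rises continuously from $2$ to $3$. As $b$ goes from $0^+$ to $\infty$, it falls from $3$ to $2$.

The idea of the proof is as follows. Write the leader's gain as $NG$. Stationarity prescribes a conditional moment of $G$ given each follower's signal. A Hermite component of degree $k$ in such a moment can be produced through the common state, at a price $2^k$, or through the $N$ individual signals, at a price $N$. The exponent is decided at the crossover $k=\log_2N$, and a three-term recurrence gives the size of the components there.

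### 3.1. QG Game Examples.

For $r,q>0$, consider
$$c=r(u^i)^2+q\big(u^i+u^0+(1-b)\omega+z-\mu\big)^2. \tag{3}$$
The parameters $b$ and $\mu$ agree with those above, $d=\eta-1+b$, and $f(y)=-(r/q)y-\kappa(y)$. So Assumption 1 holds whenever $\mu\ne0$ and $b\ne-2$.

The game of [1] is the case $b=\mu=0$. There $\Delta=0$, and a constant gain has energy of order $N^2$. For any fixed $\mu\neq0$, however small, Theorem 1 gives the following.

| Coefficient of $\omega$ in (3) | $b$ | Growth of $\mathcal E_N^{\rm sm}$ |
|---|---|---|
| $0$ | $1$ | $N^{\log_26+o(1)}$ |
| $1$, as in [1] | $0$ | $N^4$ |
| $2$ | $-1$ | $N^3$ |
| $4$ | $-3$ | $N^2$ |

*Remark.* For $b\ne0$, the excess over $N^2$ is caused by observing only the average. A leader who sees every action can use the strategy $u^0=-\eta\sigma\zeta+\frac1N\sum_iQ_i(u^i+sy^i)$, of the form in [1, Theorem 2]. In the notation of Appendix A, take $Q_i=Nf_N(y^i)K_i/\mathbb E[K_i^2|y^i]$. This satisfies each follower's stationarity condition. Since $\mathbb E[K_i^2|y^i]\ge3b^2/8$, it has $\|Q_i\|^2\lesssim N^2$.

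## 4. Non-Differentiable Incentive Strategies.

A kink lets the leader use different gains for upward and downward deviations. The stationarity equation then becomes a pair of inequalities. The next result, proved in Appendix C, shows when this helps.

**Theorem 2.** *Under Assumption 1(i), if $f\not\equiv0$, then $\mathcal E_N\gtrsim N^2$. Under all of Assumption 1, the following hold.*

*(i) If $-4/3<b<0$ and the game is not resonant, then $\mathcal E_N\asymp N^3$.*

*(ii) If the game is resonant, then $\mathcal E_N\asymp N^4$ when $d\neq0$, and $\mathcal E_N=\infty$ for all large $N$ when $d=0$.*

*(iii) If $b>0$ or $b<-3/2$, then $\mathcal E_N\asymp N^2$.*

*(iv) If $-3/2\le b\le-4/3$, then $N^{-6-12/b-o(1)}\le\mathcal E_N\le N^{2+\theta(b)+o(1)}$.*

The first assertion covers the game of [1]. For $b>0$, a kink saves a factor $N^{\theta(b)+o(1)}$. For $-4/3<b\le0$, no irregularity of the strategy saves more than a constant factor. The two exponents in (iv) agree at the endpoints and differ by less than $0.02$ in between.

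Theorem 2 of [1] assumes the influence condition $\mathbb E[c_0|y^i]\ne0$. In our QG games, as in the QG game of [1], this holds for all values of $y^i$ but one. The next result, proved in Appendix D, shows that smooth strategies can be expensive even when $\mathbb E[c_0|y^i]\equiv-1$.

**Proposition 1.** *Let $c=\phi(u^i)+\frac12(u^0-1)^2$, where $\phi\ge0$ is convex and $\phi'$ is Lipschitz. Then $\mathcal E_N\lesssim N^2$ and $\mathcal E_N^{\rm sm}\lesssim N^3$. If $\phi'$ does not extend to an entire function, then*
$$\limsup_{N\to\infty}\frac{\log\mathcal E_N^{\rm sm}}{\log N}=3 .$$

For example, this applies to the real-analytic, strongly convex cost $\phi(u)=u^2+\sqrt{1+u^2}$.

## 5. Approximately Leader-Optimal Incentive Strategies.

We now let the leader trade performance for energy. She may change her own equilibrium action, and may induce a different, possibly nonlinear, common strategy of the followers. The proof of the next theorem is in Appendix E.

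**Theorem 3.** *Let Assumption 1 hold.*

*(i) For every $\epsilon>0$,*
$$\mathcal E_N^{\rm sm}(\epsilon)\lesssim \frac{N^2}{\epsilon+d^2N^{-2}} .$$

*(ii) If $(b,\mu)=(-1,0)$, there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*
$$\mathcal E_N(\epsilon)\asymp\mathcal E_N^{\rm sm}(\epsilon)\asymp\frac{N^2}{\epsilon+d^2N^{-2}} .$$

*(iii) Let $-1<b<0$ and fix $\beta$ with $\log_2(2+b)<\beta<1$. There is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0N^{-\beta}$,*
$$\mathcal E_N(\epsilon)\gtrsim\frac{N^2}{N^{-1}+\epsilon N^\beta},$$
*with constants that may depend on $\beta$.*

In part (i), the leader adds to her action a small multiple of $\zeta$, which no follower can predict, and correlates her gain with it. Part (ii) shows that nothing better is possible in general. An example is $c=r(u^i-1)^2+q(u^i+u^0-z)^2$, for which $d=\eta$ and $\Delta=-r/q$.

Part (iii) holds on an open set of games. There the $N^3$ bound persists for losses of order $N^{-2}$. Moreover, staying within any constant multiple of the optimal cost requires energy at least $N^{3-\log_2(2+b)-o(1)}$, and this exponent exceeds $2$.

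## 6. Conclusions and Future Research Directions

Under Assumption 1 with $b>-3/2$, the gains of smooth incentive strategies that attain the leader's optimum remain unbounded in $L^2$ after division by $N$. For $-4/3<b\le0$, the same is true of non-differentiable strategies. The ill-posedness found in [1] is therefore not only a matter of normalization.

We have not determined the exponent for non-smooth strategies when $-3/2<b<-4/3$, nor whether Theorem 3(iii) is sharp for larger losses. We have also not treated asymmetric follower profiles. These include leader-optimal ones, obtained from (2) by adding constants that sum to zero. Vector-valued signals are a further natural direction.

## Appendix A. Auxiliary Results.

Let $y=\omega+w$ denote a generic signal. Write $\langle f,\lambda\rangle=\mathbb E[f(y)\lambda(y)]$, and let $\mathcal H$ be the space of functions with $\|\lambda\|_*^2:=\mathbb E[(1+y^2)\lambda(y)^2]<\infty$. Put
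$$P\lambda(\omega)=\mathbb E[\lambda(y)|\omega],\qquad M_\lambda=\frac1N\sum_{i=1}^N\lambda(y^i).$$
The orthonormal Hermite polynomials $H_k$ satisfy
$$H_k'=\sqrt kH_{k-1},\qquad xH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1},\qquad e^{tx-t^2/2}=\sum_k\frac{t^k}{\sqrt{k!}}H_k(x). \tag{4}$$
The functions $e_k(y)=H_k(y/\sqrt2)$ form an orthonormal basis for the law of $y$. The generating function gives $Pe_k=2^{-k/2}H_k$, so $P$ is compact. By conditional independence,
$$\|M_\lambda\|^2=\Big(1-\frac1N\Big)\|P\lambda\|^2+\frac{\|\lambda\|^2}N=\sum_k\nu_k\langle\lambda,e_k\rangle^2,\qquad \nu_k=\frac1N+\Big(1-\frac1N\Big)2^{-k}. \tag{5}$$
Given $y^i$, the variable $\bar y$ has mean $\rho y^i$, where $\rho=\frac{N+1}{2N}$, and variance $\frac12(1-N^{-2})\ge\frac38$.

**Lemma 1.** *Fix $\gamma$ with $\gamma(y)\in L^2$, and a $Y$-measurable $u^0\in L^2$. Evaluate the derivatives of $c$ at $(\omega,u^0,\gamma(y^i),z_\gamma)$.*

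*(i) Suppose that $g(Y,z_\gamma)=u^0$, that $(\gamma,\dots,\gamma)$ is a Nash response to $g$, and that $\mathsf E<\infty$. Then there are $Y$-measurable $G^\pm$ with $N^2\|G^\pm\|^2\le\mathsf E$ and*
$$\pm\,\mathbb E\big[c_u+c_z/N+G^\pm c_0\,\big|\,y^i\big]\ge0\quad\text{a.s.},\qquad i=1,\dots,N. \tag{6}$$
*If the pair is smooth, one can take $G^+=G^-$.*

*(ii) Conversely, let $Y$-measurable $G^\pm\in L^2$ satisfy (6). Define $g(Y,z)=u^0+NG^\pm(z-z_\gamma)$ when $\pm(z-z_\gamma)\ge0$. Then $(\gamma,\dots,\gamma)$ is a Nash response to $g$, and $\mathsf E=N^2\max_\pm\|G^\pm\|^2$. The pair is smooth if $G^+=G^-$.*

*Proof.* (i) Let $G^\pm$ be weak $L^2$ limits of $D_h/N$ along sequences $h\to0^\pm$. The norm bound follows from weak lower semicontinuity. Let follower $i$ add $Nh$ to his action when $y^i$ lies in a Borel set $B$. Since $\nabla c$ is Lipschitz, his expected cost changes by
$$Nh\,\mathbb E\big[1_B(y^i)(c_u+c_z/N+c_0D_h/N)\big]+O\big(h^2(N^2+\|D_h\|^2)\big).$$
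This is nonnegative. Divide by $N|h|$ and pass to the limit. As $B$ is arbitrary, (6) follows.

(ii) A deviation $t=t(y^i)$ moves $(u^0,u^i,z)$ by $(G^\pm t,t,t/N)$, according to the sign of $t$. By convexity, the cost increases by at least $t(c_u+c_z/N+G^\pm c_0)$. By (6), this has nonnegative conditional expectation given $y^i$. Finally, $D_h=NG^\pm$ for $\pm h>0$. ∎

Under Assumption 1(i), at the profile (2), we have
$$\mathbb E[c_0|Y]=-\alpha sK_i,\qquad \mathbb E[c_u+c_z/N\,|\,y^i]=\alpha sf_N(y^i),$$
where
$$K_i=y^i+b\bar y+\mu/s+d_N\zeta,\qquad d_N=d\sigma/s,\qquad |d_N|\asymp|d|/N .$$
The function $f_N$ is affine, and its coefficients converge to those of $f$. After relabelling $G^\pm$ as $G',G''$, condition (6) reads
$$\mathbb E[G'K_i|y^i]\le f_N(y^i)\le\mathbb E[G''K_i|y^i],\qquad i=1,\dots,N. \tag{7}$$
In the smooth case it reads
$$\mathbb E[GK_i|y^i]=f_N(y^i),\qquad i=1,\dots,N. \tag{8}$$
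For $\lambda\in\mathcal H$, define $Z_\lambda=\frac1N\sum_i\lambda(y^i)K_i\in L^2$.

**Lemma 2.** *With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$,*
$$\mathcal E_N^{\rm sm}=N^2\sup_{\lambda\in\mathcal H}\frac{\langle f_N,\lambda\rangle^2}{\|Z_\lambda\|^2},\qquad \mathcal E_N\ge N^2\sup_{\lambda\in\mathcal H,\ \lambda\ge0}\frac{\langle f_N,\lambda\rangle^2}{\|Z_\lambda\|^2}.$$

*Proof.* Multiply (8), or (7) when $\lambda\ge0$, by $\lambda(y^i)$. Take expectations and average over $i$. The Cauchy–Schwarz inequality and Lemma 1(i) give both lower bounds.

Suppose the first supremum equals $S<\infty$. Then $Z_\lambda\mapsto\langle f_N,\lambda\rangle$ is a well-defined linear functional of norm $\sqrt S$. It is represented by some $G$ in the closure of $\{Z_\lambda\}$, with $\|G\|^2=S$. This $G$ is invariant under permutations of $y^{1:N}$. Hence, for every $i$ and every $\lambda\in\mathcal H$,
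$$\mathbb E[G\lambda(y^i)K_i]=\mathbb E[GZ_\lambda]=\langle f_N,\lambda\rangle .$$
So (8) holds, and Lemma 1(ii) applies. ∎

The next lemma separates the mean-field part of $Z_\lambda$ from its fluctuations. Define
$$A\lambda(\omega)=\mathbb E[\lambda(y)(y+b\omega+\mu)\,|\,\omega].$$

**Lemma 3.** *Under Assumption 1, if the game is not resonant, then uniformly in $\lambda\in\mathcal H$,*
$$\|Z_\lambda\|^2\asymp\|A\lambda\|^2+N^{-1}\|\lambda\|_*^2 .$$

*Proof. Step 1: projection.* Let $T=T_0+T_1$, where
$$T_0\lambda(y,\omega)=\lambda(y)(y+b\omega+\mu),\qquad T_1\lambda(y,\omega)=b(y-\omega)P\lambda(\omega).$$
With $\bar w=\bar y-\omega$, we have
$$Z_\lambda=\frac1N\sum_iT\lambda(y^i,\omega)+W,\qquad W=b\bar w(M_\lambda-P\lambda)+(\mu/N+d_N\zeta)M_\lambda .$$
Given $\omega$, the summands are i.i.d. with mean $A\lambda$. Therefore
$$\|Z_\lambda-W\|^2=(1-N^{-1})\|A\lambda\|^2+N^{-1}\|T\lambda\|^2. \tag{9}$$

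*Step 2: the remainder.* Put $\xi=\lambda(y)-P\lambda(\omega)$. Both $w$ and $\xi$ are centered given $\omega$. Expanding the product of sums gives
$$N^4\|\bar w(M_\lambda-P\lambda)\|^2=N\,\mathbb E[w^2\xi^2]+N(N-1)\Big(\mathbb E[\xi^2]+2\,\mathbb E\big[\mathbb E[w\xi|\omega]^2\big]\Big).$$
The last bracket is at most $3\|\lambda\|^2$. Since $\mathbb E[w^2|y]=y^2/4+1/2$, we also have $\mathbb E[w^2\xi^2]\lesssim\|\lambda\|_*^2$. Finally, $\|\zeta M_\lambda\|=\|M_\lambda\|\le\|\lambda\|$. Hence $\|W\|\lesssim\|\lambda\|_*/N$.

*Step 3: $\|T\lambda\|\asymp\|\lambda\|_*$.* Because $b\ne0,-2$,
$$\|T_0\lambda\|^2=\mathbb E[\lambda(y)^2(\kappa(y)^2+b^2/2)]\asymp\|\lambda\|_*^2 .$$
The operator $T_1$ is compact, since $\|T_1\lambda\|=|b|\,\|P\lambda\|$. In particular, $T$ is bounded.

Suppose that $\|\lambda_n\|_*=1$ and $T\lambda_n\to0$. Along a subsequence $T_1\lambda_n$ converges, so $T_0\lambda_n$ converges, and so $\lambda_n$ converges in $\mathcal H$. The limit $\lambda\ne0$ satisfies
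$$\lambda(y)(y+b\omega+\mu)=-b(y-\omega)P\lambda(\omega)\quad\text{a.e.}$$
Since $(b,\mu)\ne(-1,0)$, we have $-b\omega-\mu\ne\omega$ for almost every $\omega$. If $P\lambda\neq0$ on a set of positive measure, then for some such $\omega$ the identity gives $\lambda$ a simple pole at $y=-b\omega-\mu$. This contradicts $\lambda\in L^2$. So $P\lambda=0$, whence $T_0\lambda=0$ and $\lambda=0$, a contradiction.

By Steps 2 and 3, $\|W\|\lesssim N^{-1/2}\|Z_\lambda-W\|$. The lemma now follows from (9). ∎

## Appendix B. Proof of Theorem 1.

**Parts (i) and (ii).** The games in these parts are not resonant. We derive a recurrence, and then use it for the upper and lower bounds.

*Step 1: the recurrence.* Write $\lambda=\sum_k2^{k/2}a_ke_k$. Then
$$P\lambda=\sum_ka_kH_k,\qquad \|\lambda\|^2=\sum_k2^ka_k^2,\qquad \langle1,\lambda\rangle=a_0,\qquad\langle y,\lambda\rangle=2a_1 .$$
For polynomial $\lambda$, Gaussian integration by parts gives $A\lambda=(P\lambda)'+((1+b)\omega+\mu)P\lambda$. By (4), the Hermite coefficients of $A\lambda$ are
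$$A_k=(2+b)\sqrt{k+1}\,a_{k+1}+\mu a_k+(1+b)\sqrt k\,a_{k-1}. \tag{10}$$
Both sides are continuous functionals of $\lambda\in L^2$, so (10) holds on all of $\mathcal H$.

Let $\tau=|1+b|/|2+b|=2^{-\theta(b)}$. Then $\tau>1$ in part (i), and $1/2\le\tau\le1$ in part (ii). Put $x_k=\tau^{-k/2}a_k$ and $\mathbf x_k=(x_k,x_{k+1})^\top$. For $k\ge1$, (10) becomes
$$\mathbf x_k=B_k\mathbf x_{k-1}+\binom0{p_k},\qquad B_k=\begin{pmatrix}0&1\\ \pm\sqrt{\frac k{k+1}}&\frac{-\mu}{(2+b)\sqrt{\tau(k+1)}}\end{pmatrix},\qquad |p_k|\le C\tau^{-k/2}|A_k| .$$
Each $B_k$ is invertible and lies within $O(k^{-1/2})$ of an orthogonal matrix. Hence $\|B_k^{\pm1}\|\le1+C/\sqrt k$, and
$$\|(B_k\cdots B_1)^{\pm1}\|\le e^{C\sqrt k}. \tag{11}$$

*Step 2: upper bounds.* Since $f_N$ is affine with bounded coefficients, $|\langle f_N,\lambda\rangle|\lesssim|\mathbf x_0|$. Also $|\mathbf x_n|\lesssim(2\tau)^{-n/2}\|\lambda\|$. Solving the recurrence backward from any $n\ge1$ and using (11), we obtain
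$$|\langle f_N,\lambda\rangle|\lesssim e^{C\sqrt n}(2\tau)^{-n/2}\|\lambda\|+\|A\lambda\|\sum_{k=1}^ne^{C\sqrt k}\tau^{-k/2}.$$
If $\tau>1$, let $n\to\infty$. By Lemma 3, $|\langle f_N,\lambda\rangle|\lesssim\|A\lambda\|\lesssim\|Z_\lambda\|$.

If $\tau\le1$, take $n=\lceil\log_2N\rceil$, so that $\tau^{-n}\asymp N^{\theta(b)}$. After enlarging $C$,
$$|\langle f_N,\lambda\rangle|\lesssim e^{C\sqrt n}\tau^{-n/2}\big(N^{-1/2}\|\lambda\|+\|A\lambda\|\big)\lesssim e^{C\sqrt n}N^{\theta(b)/2}\|Z_\lambda\| .$$
Lemma 2 gives the upper bounds in both parts.

*Step 3: lower bounds.* For (i), let $\lambda$ be the indicator of a fixed interval on which $f$ does not vanish. Then $\|Z_\lambda\|\lesssim1$ and $|\langle f_N,\lambda\rangle|\gtrsim1$, so Lemma 2 gives the bound $N^2$.

For (ii), again take $n=\lceil\log_2N\rceil$. Set $a_0=1$, determine $a_1,\dots,a_n$ from $A_0=\dots=A_{n-1}=0$, and set $a_k=0$ for $k>n$. The equation $A_0=0$ says that $2a_1=y_*$. Hence
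$$\langle f_N,\lambda\rangle=f_N(y_*)\to\Delta\neq0 .$$
By (11), $|a_k|\le e^{C\sqrt n}\tau^{k/2}$. Only $A_n$ and $A_{n+1}$ can be nonzero, so $\|A\lambda\|^2\le e^{C\sqrt n}\tau^n$. Since $\lambda$ has degree at most $n$ and $2\tau\ge1$, (4) gives
$$\|\lambda\|_*^2\lesssim n\|\lambda\|^2\le e^{C\sqrt n}(2\tau)^n .$$
Lemma 3 now gives $\|Z_\lambda\|^2\le e^{C\sqrt n}N^{-\theta(b)}$, and Lemma 2 gives the lower bound.

**Part (iii).** By Lemma 3, $|\langle f_N,\lambda\rangle|\lesssim\|\lambda\|\lesssim\sqrt N\|Z_\lambda\|$. This gives the upper bound.

For the lower bound, define the positive function
$$\lambda_0(y)=\exp\Big(\frac p2y^2+\frac\mu by\Big),\qquad p=\frac{1+b}b .$$
With $\varphi$ the standard normal density, differentiation gives
$$(y+b\omega+\mu)\,\lambda_0(y)\varphi(y-\omega)=b\,\partial_y\big[\lambda_0(y)\varphi(y-\omega)\big]. \tag{12}$$
For $-2<b<0$, the function $\lambda_0(y)e^{-y^2/4}$ is a multiple of a normal density with mean $y_*$. Hence, in that range,
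$$\langle f,\lambda_0\rangle=\Delta\,\langle1,\lambda_0\rangle\ne0. \tag{13}$$
For $-4/3<b<0$ we have $p<1/4$, so $\lambda_0\in\mathcal H$. Integrating (12) over $y$ gives $A\lambda_0=0$. By Lemma 3,
$$\|Z_{\lambda_0}\|^2\lesssim1/N. \tag{14}$$
Lemma 2 and (13) give the lower bound $N^3$.

**Part (iv).** If $d\ne0$, take
$$G=\zeta\,f_N(\bar y/\rho)/d_N. \tag{15}$$
Then $\mathbb E[GK_i|y^{1:N}]=f_N(\bar y/\rho)$. Since $f_N$ is affine, conditioning on $y^i$ gives (8). As $\|G\|\lesssim N$, we obtain $\mathcal E_N^{\rm sm}\lesssim N^4$.

For the lower bound when $(b,\mu)=(-1,0)$, take $\lambda=1$. Then $Z_\lambda=d_N\zeta$ and $\langle f_N,1\rangle\to f(0)=\Delta$. Lemma 2 gives the claim, both for $d\ne0$ and for $d=0$.

When $b=0$, let $0<\delta\le1/N$, let $I=[-\mu/s-\delta,\,-\mu/s+\delta]$, and take $\lambda=1_I/\mathbb P(y\in I)$. Uniformly in $\delta$,
$$\langle f_N,\lambda\rangle\to f(-\mu)=\Delta,\qquad 0\le P\lambda\le C,\qquad\|\lambda\|^2\le C/\delta .$$
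Also $|Z_\lambda|\le(\delta+|d_N\zeta|)M_\lambda$. By (5) and the independence of $\zeta$,
$$\|Z_\lambda\|^2\lesssim(\delta^2+d_N^2)\Big(1+\frac1{N\delta}\Big).$$
The choice $\delta=1/N$ gives the lower bound $N^4$. If $d=0$, the right-hand side tends to zero as $\delta\to0$ with $N$ fixed, so the energy is infinite. ∎

## Appendix C. Proof of Theorem 2.

The indicator in Step 3 of Appendix B is nonnegative, and that argument needs only Assumption 1(i) and $f\not\equiv0$. The second bound of Lemma 2 therefore gives $\mathcal E_N\gtrsim N^2$.

**Parts (i) and (ii).** The test functions used for Theorem 1(iii)–(iv) are also nonnegative, so those lower bounds apply to $\mathcal E_N$. The upper bounds follow from $\mathcal E_N\le\mathcal E_N^{\rm sm}$.

**Part (iii).** For $b<-3/2$, use Theorem 1(i). For $b>0$, let $G_0=(b+1/\rho)\bar y+\mu/s$. Given $y^i=y$, both $G_0$ and $K_i$ have mean $(1+b\rho)y+\mu/s$. Adding their conditional covariance gives
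$$\mathbb E[G_0K_i|y^i=y]=\big((1+b\rho)y+\mu/s\big)^2+b\Big(b+\frac1\rho\Big)\frac{1-N^{-2}}2\gtrsim1+y^2 .$$
Hence $G'=-CG_0$ and $G''=CG_0$ satisfy (7) for a large constant $C$. Their norms are bounded, so Lemma 1(ii) gives $\mathcal E_N\lesssim N^2$.

**Part (iv).** The upper bound is Theorem 1(ii). For the lower bound, note that $1/4\le p\le1/3$. Take $\lambda=\lambda_01_{[-R,R]}\ge0$ with $R^2=12\log N$. By (13) and dominated convergence, $|\langle f_N,\lambda\rangle|\gtrsim1$. By (12),
$$A\lambda(\omega)=b\big[\lambda_0(R)\varphi(R-\omega)-\lambda_0(-R)\varphi(R+\omega)\big].$$
A Gaussian integral gives $\mathbb E[\varphi(R\pm\omega)^2]=Ce^{-R^2/3}$. Therefore
$$\|A\lambda\|^2\le e^{(p-1/3)R^2+CR},\qquad \|\lambda\|_*^2\le e^{(p-1/4)R^2+CR}.$$
Lemma 3 gives $\|Z_\lambda\|^2\le N^{12p-4+o(1)}$. By Lemma 2, $\mathcal E_N\ge N^{6-12p-o(1)}$, and $6-12p=-6-12/b$. ∎

## Appendix D. Proof of Proposition 1.

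At the profile (2), conditions (7) and (8) now hold with $K_i=1+\eta\sigma\zeta$ and $f_N(y)=\phi'(-sy)$ in place of the earlier expressions. The proof of Lemma 2 is unchanged.

We have $\mathbb E[(1+\bar y^2)K_i|y^i]\ge1+(y^i)^2/4$, while $f_N$ grows at most linearly. So $\mp C(1+\bar y^2)$ satisfy (7), and $\mathcal E_N\lesssim N^2$.

Since $Z_\lambda=(1+\eta\sigma\zeta)M_\lambda$, Lemma 2 and (5) give the exact formula
$$\mathcal E_N^{\rm sm}=\frac{N^2}{1+\eta^2\sigma^2}\sum_{k\ge0}\frac{\langle f_N,e_k\rangle^2}{\nu_k}.$$
As $\nu_k\ge1/N$, this is $O(N^3)$.

Suppose that $\mathcal E_N^{\rm sm}\le N^{3-\delta}$ for some $\delta>0$ and all large $N$. For $N=2^n$ we have $\nu_n\le2/N$, so $\langle f_N,e_n\rangle^2\lesssim2^{-\delta n}$. Let $f(y)=\phi'(-y)$. Since $\phi'$ is Lipschitz, $\|f_N-f\|\lesssim1/N$. Hence $\langle f,e_n\rangle$ decays geometrically in $n$.

The recurrence in (4) gives, for complex $x$,
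$$|H_n(x)|\le\prod_{k=1}^n\big(1+|x|/\sqrt k\big)\le e^{2|x|\sqrt n}.$$
So the Hermite series of $f$ converges locally uniformly on $\mathbb C$. Its sum is entire and agrees with the continuous function $f$ on $\mathbb R$. Thus $\phi'$ extends to an entire function. ∎

## Appendix E. Proof of Theorem 3.

**Part (i).** Keep $u^i=-sy^i$ and take $u^0=-\eta\sigma\zeta+t\zeta$, where $(r^0+q^0)t^2=\epsilon$. By (1), the loss is $\epsilon$. The function $f_N$ is unchanged, because $\mathbb E[\zeta|y^i]=0$. In $K_i$, the coefficient $d_N$ becomes $d'=d_N-m_0t/s$.

The Hessian of $c$ is positive semidefinite and $\alpha\ne0$, so its diagonal entry $\alpha m_0$ is positive. For a suitable sign of $t$, therefore, $d'^2\gtrsim\epsilon+d^2N^{-2}$. Use the gain (15) with $d'$ in place of $d_N$, and apply Lemma 1(ii).

**Parts (ii) and (iii).** We first extend the lower bound of Lemma 2 to approximately optimal profiles, and then apply it to two test functions.

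*Step 1.* Consider an $\epsilon$-incentive equilibrium with energy $\mathsf E<\infty$, and write $\gamma(y)=-sy+\psi(y)$. By (1), both $z$ and $u^0$ are within $C\sqrt\epsilon$ in $L^2$ of their values under (2). In particular,
$$\|M_\psi\|^2=\sum_k\nu_k\langle\psi,e_k\rangle^2\lesssim\epsilon,\qquad\text{and so}\qquad \|\psi\|^2/N\lesssim\epsilon. \tag{16}$$
Because $\nabla c$ is affine, Lemma 1(i) gives (7) with $K_i$ and $f_N(y^i)$ replaced by
$$K_i-\psi(y^i)/s+V\qquad\text{and}\qquad f_N(y^i)+\ell_N\psi(y^i)+V_i .$$
Here $\ell_N$ is a bounded constant and $\|V\|,\|V_i\|\lesssim\sqrt\epsilon$.

Fix a bounded $\lambda\ge0$ and put $\chi=\sqrt\epsilon+\|P(\lambda\psi)\|$. By (5) and (16),
$$|\langle\lambda,\psi\rangle|\le\|M_{\lambda\psi}\|\lesssim\chi .$$
Multiply the perturbed inequalities by $\lambda(y^i)$, take expectations, and average over $i$. The Cauchy–Schwarz inequality gives
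$$|\langle f_N,\lambda\rangle|-C\chi\le\frac{\sqrt{\mathsf E}}N\big(\|Z_\lambda\|+C\chi\big). \tag{17}$$

*Step 2.* For part (ii), take $\lambda=1$. Then $\|Z_\lambda\|=|d_N|$ and $\langle f_N,1\rangle\to\Delta$. Also $\|P\psi\|\le\|M_\psi\|$, so $\chi\lesssim\sqrt\epsilon$. For small $\epsilon_0$ and large $N$, the left-hand side of (17) is at least $|\Delta|/2$. This gives the lower bound, and part (i) matches it.

*Step 3.* For part (iii), take $\lambda=\lambda_0$, which is bounded because $p<0$. Put $v=-b\in(0,1)$. For $t=t_1+it_2\in\mathbb C$, the generating function in (4) and a Gaussian integral give
$$F_t(\omega):=\sum_k\frac{t^k}{\sqrt{k!}}P(\lambda_0e_k)(\omega)=\sqrt v\,\exp\Big(\frac v2\Big(\omega-\frac\mu v+\frac t{\sqrt2}\Big)^2-\frac{\omega^2+t^2}2\Big).$$
The map $t\mapsto F_t$ is entire with values in $L^2$. Integrating over $\omega$,
$$\|F_t\|^2\le C\exp\Big(\Big(\frac{v^2}{3-2v}+\frac v2-1\Big)t_1^2+\Big(1-\frac v2\Big)t_2^2+C|t_1|\Big).$$
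The coefficient of $t_1^2$ is at most $1-v/2=1+b/2$. Choose $\varrho$ with $1+b/2<\varrho<2^{\beta-1}$, so that $\|F_t\|^2\lesssim e^{\varrho|t|^2}$. For $k\geq1$, Cauchy's estimate on the circle $|t|^2=k/\varrho$ and Stirling's formula give
$$\|P(\lambda_0e_k)\|^2\lesssim k!\,(e\varrho/k)^k\lesssim2^{(\beta-1)k}.$$
The final bound also holds for $k=0$. Since $1/\nu_k\le\min(N,2^k)$, the Cauchy–Schwarz inequality and (16) yield
$$\|P(\lambda_0\psi)\|^2\lesssim\epsilon\sum_k2^{(\beta-1)k}\min(N,2^k)\lesssim\epsilon N^\beta .$$
Thus $\chi^2\lesssim\epsilon N^\beta\le\epsilon_0$. For small $\epsilon_0$ and large $N$, (13) bounds the left-hand side of (17) away from zero. Together with (14), this gives $\mathsf E\gtrsim N^2/(N^{-1}+\epsilon N^\beta)$. ∎
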